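# UNIVERSAL SEQUENCES FOR PREEMPTIVE SCHEDULING PROBLEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequence for a preemptive scheduling problem fixes the job pieces, their machines, and their order on every machine and within every job. We ask how many pieces a sequence needs if it is never to be changed. When the data change, only the lengths and start times of the pieces are recomputed. A piece may shrink to length zero, but it keeps its place. A sequence is $\rho$-*universal* if, for all data, it gives a makespan within a factor $\rho$ of optimal.

For $m$ machines, $n\ge m$ jobs and fixed $\rho>1$, the required number of pieces per job is logarithmic, polynomial or exponential, according to the machine environment. For identical machines, it is $\Theta(\min\{m,\log(2n/m)\})$. For uniform machines with fixed speeds, it is at most $m^{O(1)}\log n$, and for some speeds it is $m^{\Omega(1)}$. If $\rho=1+\epsilon$ and $1/m\le\epsilon\le1/64$, then the worst-case exponent of $m$ is $1/\sqrt\epsilon$, up to a factor $O(\log^2(1/\epsilon))$. For unrelated machines and open shops, the number is $2^{\Theta(m/\rho^2)}$ for every $\rho\ge1$, up to a factor $O(m^3\log n)$. The polynomial and exponential lower bounds follow from one entropy inequality and use no complexity assumption.

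**Key Words and Phrases:** preemptive scheduling, sensitivity analysis, robust sequences, stability radius, entropy.

---

Sensitivity analysis asks how far the data of a problem can move before a plan must be replaced. In scheduling, the part of the plan that is hardest to replace is often the sequence, because routings and setups are arranged around it. The strongest possible result would be a short sequence that never needs replacement, however many processing times change and by however much. This paper determines when such sequences exist for the four classical preemptive makespan problems.

The question arises from the work of Hall and Posner (2001). They argue for studying the sensitivity of a sequence rather than of a schedule, and for selecting solutions by their robustness. For $P|pmtn|C_{\max}$ and one specified job, their Theorem 13 gives a sequence that is optimal for every processing time of that job. Their Theorem 14 shows that, with more jobs than machines, no sequence has this property for all jobs. They observe that pieces of length zero can evade the argument, but that every piece is costly to handle. This suggests treating the number of pieces as the price of robustness and asking how high that price is.

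All four problems are solvable in polynomial time, using polynomially many pieces. See McNaughton (1959) for identical machines, Gonzalez and Sahni (1978) for uniform machines, Lawler and Labetoulle (1978) for unrelated machines, and Gonzalez and Sahni (1976) for open shops. Nevertheless, the price of robustness separates them sharply. Suppose that $n=2m$, and that the makespan must always be within one percent of optimal. For identical machines, a constant number of pieces per job suffices. For uniform machines, a polynomial number is sufficient, and is necessary for some speeds. For unrelated machines and open shops, an exponential number is necessary, and this remains true for any constant error factor.

Several authors study related forms of robustness. Sotskov *et al.* (1998) survey the stability radius of a nonpreemptive schedule, and Kravchenko *et al.* (1995) examine when it is infinite. Bräsel *et al.* (1999) study sets of nonpreemptive open shop sequences that contain an optimal one for all data. Sanders *et al.* (2009) and Epstein and Levin (2014) bound the work that is moved after a job arrives. These works do not bound the length of a single sequence that serves all data, and we know of no earlier bounds of this kind.

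Fixed structures that serve varying demands also appear in other settings. Chou *et al.* (2011) and Chen *et al.* (2015) use expanders to design sparse assignments of products to plants. There, a product can be made at several plants at once, and no order is prescribed. Amir *et al.* (2022) study fixed periodic connection schedules in networks, where traffic is relayed through intermediate nodes.

The closest technical precedent comes from counting stable matchings. Karlin *et al.* (2018) prove a simply exponential bound on their number. Palmer and Pálvölgyi (2021) improve it by revealing where a downset of a partial order cuts randomly chosen chains, which localizes the cut on the other chains. We borrow this localization idea. We add a way to sum the information that is revealed about many groups of machines, even when their sizes differ greatly.

Section 1 defines the model and summarizes the results. Section 2 treats identical machines. Section 3 contains our two main tools, a lower bound and a construction for groups of machines. Section 4 applies them to uniform machines. Section 5 treats unrelated machines and open shops, including bounded changes in the data. Section 6 concludes.

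## 1 Preliminaries

In this section, we define universal sequences and express their performance in combinatorial terms.

### 1.1 Notation

There are machines $1,\dots,m$ and jobs $1,\dots,n$, where $2\le m\le n$. A machine processes at most one job at a time, and a job is on at most one machine at a time. Let $t_{ij}$ be the total time that job $j$ spends on machine $i$. The objective is the makespan. The four environments are as follows.

| Environment | Requirement | Data that may change |
|---|---|---|
| Identical machines, $P$ | $\sum_i t_{ij}=p_j$ | all $p_j\ge0$ |
| Uniform machines, $Q$ | $\sum_i s_it_{ij}=p_j$ | all $p_j\ge0$ |
| Unrelated machines, $R$ | $\sum_i v_{ij}t_{ij}=p_j$ | all $p_j\ge0$ and $v_{ij}\ge0$ |
| Open shop, $O$ | $t_{ij}=p_{ij}$ | all $p_{ij}\ge0$ |

For uniform machines, the speeds $s_1\ge\dots\ge s_m>0$ are fixed. For unrelated machines, each job has a positive speed on some machine. We write $\log$ for the logarithm to base 2.

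A *sequence* $\pi$ is a finite list of *pieces*, each labeled with a pair $(i,j)$ of a machine and a job. Labels may repeat, and every job has at least one piece. Let $d=|\pi|/n\ge1$ be the average number of pieces per job.

A schedule *follows* $\pi$ if it gives each piece a start time and a nonnegative length, subject to one rule. If piece $e$ is listed before piece $f$, and they share a machine or a job, then $e$ ends no later than $f$ starts. For given data, let $z^*$ be the optimal makespan. Let $z(\pi)$ be the least makespan of a feasible schedule that follows $\pi$, or $\infty$ if there is none. This value is found by a linear program with $O(|\pi|)$ variables.

A sequence is $\rho$-*universal* if $z(\pi)\le\rho z^*$ for all data. Thus, the sequence is chosen before the data are known, and the lengths are chosen afterwards.

**Remark 1** Zero lengths serve only as a limiting case. For positive data, we can lengthen every piece slightly and then scale down the pieces of each job or operation. All lengths become positive, with an arbitrarily small increase in makespan. Also, by taking limits, a sequence that is $\rho$-universal for positive data is $\rho$-universal.

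It does matter that every piece keeps its place. If pieces could be deleted along with their ordering constraints, then our constructions would remain valid, but the exponential lower bounds would not. Indeed, $nm+1$ copies of the list of all pairs always contain an optimal sequence as a subsequence. Like Hall and Posner, we regard the deletion of a piece as a change of sequence.

### 1.2 From Sequences to Antichains

Let $\prec$ be the transitive closure of the relation "is listed before and shares a machine or a job with." An *antichain* is a set of pieces, no two of which are related by $\prec$. The labels of an antichain form a matching of machines to jobs. We say that the antichain *contains* these pairs.

The first lemma is a form of the standard description of the chain polytope (Stanley, 1986).

**Lemma 1** *Let $T>0$.*

*i. If a schedule has makespan at most $T$, then some random matching contains each pair $(i,j)$ with probability $t_{ij}/T$. If the schedule follows $\pi$, then some random antichain of $\pi$ has this property.*

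*ii. For every random antichain $A$ of $\pi$, some schedule that follows $\pi$ has makespan at most $T$ and $t_{ij}=T\Pr[A\text{ contains }(i,j)]$.*

**Proof.** For part i, take the pieces in process at a uniformly random time in $[0,T)$. For part ii, give piece $e$ the length $T\Pr[e\in A]$, and start every piece as early as possible. The makespan is the largest total length of a chain. This is at most $T$, because a chain has at most one piece in $A$. □

Shortening a piece never increases the makespan. Hence, when using part ii, it suffices to give every job at least its requirement.

A *block* is a consecutive part of a sequence, regarded as a sequence itself.

**Lemma 2** *An antichain of a block of $\pi$ is an antichain of $\pi$. If consecutive blocks have pairwise disjoint sets of machines and of jobs, then a union of antichains, one from each block, is an antichain of $\pi$. If pieces are removed from $\pi$, then what remains of an antichain is an antichain.*

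**Proof.** A path of ordering constraints between two pieces uses only pieces that are listed between them. No constraint joins blocks that share neither a machine nor a job. Removing pieces creates no new path. □

### 1.3 Overview of Results

Table 1 lists the bounds on $d$. In the last five rows, the lower bounds are proved for $d+1$, which is at most $2d$. Where $\rho$ is fixed, the implied constants depend on $\rho$. Elsewhere they are absolute.

| Environment | Ratio $\rho$ | Necessary | Sufficient | Result |
|---|---|---|---|---|
| $P$ | $1$ | $m(n-m+1)/n$ | the same | Thm 1 |
| $P$ | fixed, $>1$ | $\Omega(\min\{m,\log\frac{2n}m\})$ | the same order | Thms 1, 2 |
| $Q$, worst speeds | fixed, $>1$ | $m^{\Omega(1)}$ | $m^{O(1)}\log n$ | Thms 5, 6 |
| $Q$, worst speeds | $1+\epsilon$, $\frac1m\le\epsilon\le\frac1{64}$ | $m^{\Omega(1/\sqrt\epsilon)}$ | $m^{O(\log^2(1/\epsilon)/\sqrt\epsilon)}\log n$ | Thms 5, 6 |
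| $Q$, distinct speeds | $1$ | $2^{\Omega(m)}$ | $2^{O(m)}\log n$ | Thms 6, 7 |
| $R$, $K$ fixed types | fixed, $>1$ | $2^{\Omega(K)}$ | $2^{O(K)}m^2\log n$ | Cor 1 |
| $R$ and $O$ | any | $2^{\Omega(m/\rho^2)}$ | $2^{O(m/\rho^2)}\,O(m^3\log n)$ | Thm 7 |

Table 1: Pieces per Job in a $\rho$-Universal Sequence.

## 2 Identical Machines

For identical machines, it matters only which jobs an antichain contains. We begin with a sequence that has the order of a flow shop.

**Algorithm SWEEP**

0. Input a set of jobs, and $b$ machines numbered $1,\dots,b$.
1. For each job $j$, in increasing order, list the pieces $(b,j),(b-1,j),\dots,(1,j)$.

**Lemma 3** *For any input jobs $j_1<\dots<j_a$, where $a\le b$, the pieces $(1,j_1),\dots,(a,j_a)$ form an antichain of the output of SWEEP.*

**Proof.** Along a chain, the job index never decreases and the machine index never increases. □

This settles the exact case. The count is the one familiar from concentrator switches (Nakamura and Masson, 1982).

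**Theorem 1** *A shortest 1-universal sequence for $P|pmtn|C_{\max}$ has $m(n-m+1)$ pieces.*

**Proof.** Apply SWEEP to all jobs and machines, and keep the pieces $(i,j)$ with $i\le j\le n-m+i$. The $i$th smallest of any $m$ jobs lies in this range. Thus, the jobs of every matching belong to a common antichain. By Lemma 1, the sequence is 1-universal.

Conversely, suppose that some machine has at most $n-m$ pieces. Then there are $m$ jobs with no piece on that machine. Give these jobs processing time 1, and all others processing time 0. Then $z^*=1$ and $z(\pi)\ge m/(m-1)$. □

When $n=2m$, exact optimality therefore costs about $m/2$ pieces per job. The next result shows that any fixed tolerance reduces this to a constant. Part ii uses the standard degree argument for dispersers (see Radhakrishnan and Ta-Shma, 2000).

**Theorem 2** *Consider $P|pmtn|C_{\max}$.*

*i. For $0<\epsilon\le1$, there is a $(1+\epsilon)$-universal sequence with $d=O(\epsilon^{-4}\log(2n/m))$.*

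*ii. Every $\rho$-universal sequence has $d\ge\min\left\{\dfrac m{4\rho},\ \dfrac{\log(n/(2m))}{2\log(2\rho)}\right\}$.*

**Proof.** For part i, let $\delta=\epsilon/8$ and $b=\lceil6/\delta^2\rceil$. If $m<b/\delta$, then Theorem 1 suffices. Otherwise, form $g=\lfloor m/b\rfloor$ disjoint teams of $b$ machines. Then $gb\ge(1-\delta)m$, and $m'=\lfloor(1-\delta)gb\rfloor$ satisfies $m'\ge(1-3\delta)m$.

The sequence consists of
$$D=\left\lceil\frac2\delta\Big(1+\frac1\delta\ln\frac{4en}{gb}\Big)\right\rceil$$
rounds. In each round, every job chooses a team independently and uniformly, and SWEEP is applied to each team. Each job has $bD=O(\epsilon^{-4}\log(2n/m))$ pieces.

Fix a set $X$ of $t$ jobs, where $1\le t\le m'$. For one round and a set $U$ of teams, let $X(U)$ count the jobs of $X$ that choose a team in $U$. The *overflow* $Z=\max_U\{X(U)-b|U|\}$ is the number of jobs of $X$ in excess of the team sizes. Let $\theta=t/(gb)\le1-\delta$ and $\lambda=\ln(1/\theta)\ge\delta$. Since $X(U)$ is binomial,
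$$\mathbb E\,e^{\lambda X(U)}\le\exp\big(t|U|(e^\lambda-1)/g\big)=e^{b(1-\theta)|U|}.$$
Sum over $U$, and use $\theta e^{1-\theta}\le\min\{1,e\theta\}$. This gives
$$\mathbb E\,e^{\lambda Z}\le\big(1+(\theta e^{1-\theta})^b\big)^g\le e^{eg\theta}=e^{et/b}\le e^{\delta\lambda t/2}.$$
By Markov's inequality, the average overflow of $X$ over the $D$ rounds exceeds $\delta t$ with probability at most $e^{-\delta\lambda tD/2}\le(t/(4en))^t$. There are at most $(en/t)^t$ sets of size $t$. Hence, with probability at least $2/3$, every set $X$ of at most $m'$ jobs has average overflow at most $\delta|X|$. Fix such an outcome.

Consider data with $z^*>0$. By Lemma 1, it suffices to find a random antichain that contains each job $j$ with probability at least $(1-4\delta)p_j/z^*$. Suppose that there is none. Then linear separation gives weights $y_j\ge0$ such that the jobs of every antichain weigh less than $(1-4\delta)\sum_jy_jp_j/z^*$. Rename the jobs so that $y_1\ge\dots\ge y_n$. Since $p_j\le z^*$ and $\sum_jp_j\le mz^*$, every antichain weighs less than $(1-4\delta)\sum_{j\le m}y_j$.

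In each round, let each team select its first $b$ jobs among $1,\dots,m'$, or all of them if it has fewer. By Lemmas 2 and 3, the jobs selected in a round belong to an antichain. For every $t\le m'$, the number selected among $1,\dots,t$ is $t$ minus the overflow of this set. Its average over the rounds is at least $(1-\delta)t$. By summation by parts, the average selected weight is at least
$$(1-\delta)\sum_{j\le m'}y_j\ge(1-\delta)(1-3\delta)\sum_{j\le m}y_j.$$
This is a contradiction.

For part ii, assume that $d<m/(4\rho)$. Choose a uniformly random set of $u=\lceil m/\rho\rceil-1$ machines. At least $n/2$ jobs have at most $2d$ pieces. Since $u-2d+1\ge m/(2\rho)$, each of these jobs has all its pieces on the chosen machines with probability at least $(2\rho)^{-2d}$.

Fewer than $m$ jobs can be confined to any $u$ machines. Otherwise, giving $m$ such jobs processing time 1, and the others 0, yields $z^*=1$ and $z(\pi)\ge m/u>\rho$. Therefore, $(n/2)(2\rho)^{-2d}<m$, which gives the bound. □

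## 3 Groups of Machines

When machines differ, an antichain must put the right jobs on the right machines. Let $G_1,\dots,G_K$ be disjoint nonempty groups of machines, and let $m_k=|G_k|$. A *demand* is a list $J=(J_1,\dots,J_K)$ of disjoint job sets with $|J_k|=m_k$. For a demand and an antichain, let $a_k$ be the number of pieces of the antichain that have their machine in $G_k$ and their job in $J_k$.

We show that the cost of serving all demands is exponential in $K$, whatever the sizes of the groups.

### 3.1 A Lower Bound

The idea is as follows. An antichain divides the pieces of each job into a past and a future. If it serves group $k$ well, then the dividing points of a small random sample of jobs reveal much about $J_k$. However, one dividing point carries only about $\log(d+1)$ bits, and all the groups must share them.

We write $H$ for entropy and $I$ for mutual information, both in bits (see Cover and Thomas, 2006). We need the Donsker–Varadhan inequality. Let $X$ and $Y$ be finite random variables, and let $X'$ be distributed as $X$ and independent of $Y$. For any function $f$,
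$$\mathbb E f(X,Y)\le I(X;Y)+\mathbb E_Y\log\mathbb E_{X'}2^{f(X',Y)}.\tag{1}$$
To verify this, fix $y$. The relative entropy of the law of $X$ given $Y=y$, with respect to the law proportional to $\Pr[X=x]2^{f(x,y)}$, is nonnegative. Averaging over $y$ gives (1).

**Theorem 3** *Suppose that $\sum_km_k\le n/2$ and $0<\alpha\le1$. If for every demand some antichain of $\pi$ satisfies $\sum_ka_k/m_k\ge\alpha K$, then*
$$\log(d+1)\ge\alpha^2K/64.$$

**Proof.** Index the groups so that $m_1\le\dots\le m_K$, and let $\Lambda=\log(d+1)\ge1$. For each demand, fix an antichain as in the statement. Choose the demand $J$ uniformly at random, and let $A$ be its antichain.

Call a piece $e$ *past* if $e\prec f$ for some $f\in A$. The past pieces form an initial segment of the pieces of each job and of each machine. No piece of $A$ is past. Thus, a piece of $A$ is the first piece on its machine that is not past. Let $h(j)$ be the number of past pieces of job $j$.

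Let $u_1,u_2,\dots$ be uniformly random jobs, independent of each other and of $J$. Define
$$Y_r=(u_1,\dots,u_r,h(u_1),\dots,h(u_r)).$$
Fix an integer $q\ge1$, to be chosen later. Let $r_k=qm_k$ and
$$I_k=I(J_k;Y_{r_k}\mid J_1,\dots,J_{k-1}).$$

*Step 1. A sample localizes the antichain.* Call $u_1,\dots,u_r$ the sampled jobs. The value of $Y_r$ determines which of their pieces are past. Define the *window* of machine $i$ to be the following interval of its pieces. It begins just after the last past piece of a sampled job on $i$, or at the first piece on $i$ if there is none. It ends with the first piece of a sampled job on $i$ that is not past, or at the last piece on $i$ if there is none. The window is determined by $Y_r$, and it contains the piece of $A$ on machine $i$, if there is one.

Fix $J$, and scan the past pieces on $i$ backwards. The past part of the window contains $t$ or more distinct jobs only if the first $t$ distinct jobs in this scan are unsampled. This has probability $(1-t/n)^r$, and $\sum_{t=1}^n(1-t/n)^r\le n/r$. The same argument applies forwards, with one extra job for the last piece. Hence, the expected number of distinct jobs in a window is at most $2n/r+1$.

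Let $W_k$ be the set of jobs in the windows of the machines of $G_k$, for $r=r_k$. Then $W_k$ is determined by $Y_{r_k}$, and
$$a_k\le|J_k\cap W_k|,\qquad\mathbb E|W_k|\le2n/q+m_k.\tag{2}$$

*Step 2. Localization requires information.* Condition on $J_1,\dots,J_{k-1}$. Then $J_k$ is a uniformly random subset of size $m_k$ from at least $n/2$ jobs. It includes any $t$ given jobs with probability at most $(2m_k/n)^t$. Thus, for a fixed set $W$,
$$\mathbb E\,2^{|J_k\cap W|}=\sum_{V\subseteq W}\Pr[V\subseteq J_k]\le(1+2m_k/n)^{|W|}\le2^{3m_k|W|/n}.$$
Apply (1) with $X=J_k$, $Y=Y_{r_k}$ and $f=|J_k\cap W_k|$. Then average over $J_1,\dots,J_{k-1}$. By (2),
$$\mathbb E\,a_k\le I_k+3m_k(2/q+m_k/n).$$
Dividing by $m_k$ and summing gives
$$\alpha K\le q\sum_{k=1}^K\frac{I_k}{r_k}+\frac{6K}q+\frac32.\tag{3}$$

*Step 3. The total information is limited.* For $0\le k\le K$, define
$$\Phi(k,r)=\frac1r\,H\big(h(u_1),\dots,h(u_r)\mid u_1,\dots,u_r,J_1,\dots,J_k\big).$$
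The sampled jobs are independent of $J$, so
$$I_k/r_k=\Phi(k-1,r_k)-\Phi(k,r_k).$$
By the chain rule, $\Phi(k,r)$ is the average, over $t=1,\dots,r$, of the terms
$$H\big(h(u_t)\mid u_t,Y_{t-1},J_1,\dots,J_k\big).$$
These terms are nonincreasing in $t$. Indeed, removing $(u_1,h(u_1))$ from the conditioning in term $t+1$ cannot reduce it, and by exchangeability the result is term $t$. Therefore, $\Phi(k,r)$ is nonincreasing in $r$. Since $r_1\le\dots\le r_K$,
$$\sum_{k=1}^K\frac{I_k}{r_k}=\Phi(0,r_1)-\Phi(K,r_K)+\sum_{k=1}^{K-1}\big[\Phi(k,r_{k+1})-\Phi(k,r_k)\big]\le\Phi(0,1).$$
If job $j$ has $d_j$ pieces, then $h(j)$ takes at most $d_j+1$ values. By concavity,
$$\Phi(0,1)\le\frac1n\sum_j\log(d_j+1)\le\Lambda.$$

Now (3) gives $\alpha K\le q\Lambda+6K/q+3/2$. If $\Lambda>K$, then the theorem holds. Otherwise, choose $q=\lceil\sqrt{6K/\Lambda}\,\rceil$. This gives
$$\alpha K\le2\sqrt{6K\Lambda}+\Lambda+3/2\le8\sqrt{K\Lambda}.\qquad\square$$

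In each application, we convert a demand into data, and use Lemma 1 to obtain a random antichain with $\mathbb E\,a_k\ge\alpha m_k$ for all $k$. Some outcome of this antichain then satisfies the hypothesis of Theorem 3.

### 3.2 A Construction

Now suppose that the groups partition the machines. Each machine $i$ has a speed $s_i>0$, and speeds within a group differ by a factor of at most 2. Let $\bar s_k$ be the mean speed in $G_k$. The *service* that an antichain gives to job $j\in J_k$ is $s_i$ if it contains a pair $(i,j)$ with $i\in G_k$, and is 0 otherwise.

**Theorem 4** *For $0<\delta<1$, there is a sequence with*
$$d\le2^{O(K\log^2(2/\delta))}\,m^2\log n$$
*such that, for every demand, some random antichain gives each job $j\in J_k$ an expected service of at least $(1-\delta)\bar s_k$, for all $k$.*

The construction places the jobs at random leaves of a binary tree. Teams of machines enter the tree at a depth that depends on the size of their group, and then descend towards their jobs. The sequence lists only those descents that have a short description.

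Let $\eta=\delta/11$, $b=\lceil\eta^{-2}\rceil$ and $L=\lceil\log(m/\eta)\rceil$. Let $\ell_k$ be the least nonnegative integer with $m_k2^{-\ell_k}<2b$, and let $b_k=\lfloor m_k2^{-\ell_k}\rfloor$. If $\ell_k=0$, then $b_k=m_k$. Otherwise, $m_k2^{-\ell_k}\ge b$. In both cases,
$$\ell_k<L,\qquad b_k+1\le2b,\qquad2^{\ell_k}b_k\ge(1-\eta)m_k.\tag{4}$$

Take a complete binary tree of depth $L$. At each node of depth $\ell_k$, place a *team* of $b_k$ machines of $G_k$, arranged in a cycle. Different teams are disjoint. An *arc* of a team is a list of consecutive machines in the cycle, specified by a starting machine and a length from $0$ to $b_k$. Finally, let
$$x=2K\log(11b)+2\log(1/\eta),\qquad\bar w=2^L(2b)^{3K+x}.$$
Note that $\bar w\le2^{O(K\log^2(2/\delta))}m$.

**Algorithm TREE**

1. Send each job to an independent, uniformly random leaf.
2. Call VISIT at the root, with $K$ empty lists and $w=1$.

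**Procedure VISIT**$(v;U_1,\dots,U_K;w)$

1. If $w>\bar w$, then return.
2. Suppose that $v$ is a leaf. If the lists together hold exactly one machine $i$, then output a piece $(i,j)$ for each job $j$ at $v$. In either case, return.
3. Form all *options*, as follows. For each $k$ such that $v$ has depth $\ell_k$, replace the empty list $U_k$ by an arc of the team of $G_k$ at $v$. Then, for every $k$, cut $U_k$ into a prefix and a suffix, either of which may be empty. Let $c$ be the number of options.
4. For each option in turn, call VISIT at the left child with the prefixes, and then at the right child with the suffixes. Both calls receive $cw$ as their last argument.

**Lemma 4** *TREE outputs at most $\bar w$ pieces of each job. For any fixed demand, a random antichain of the output can be chosen so that each $j\in J_k$ has expected service at least $(1-10\eta)\bar s_k$. The expectation includes the random choice of leaves.*

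**Proof.** At every node, the sum of $1/w$ over all calls is at most 1. This follows by induction on the depth, because a call with $c$ options makes $c$ calls at each child, each with argument $cw$. Hence, at most $\bar w$ calls at a leaf have $w\le\bar w$. Each outputs at most one piece of any job. This proves the first statement.

Fix a demand. Each team of $G_k$ considers the jobs of $J_k$ below its node. It selects $b_k$ of them uniformly at random, or all of them if there are fewer. It then chooses an arc with one machine for each selected job and a uniformly random start. The machines of the arc are matched to the selected jobs in the left to right order of their leaves, with ties broken by index.

Starting at the root, use at each node the option that takes these arcs and sends every machine towards the leaf of its job. This option exists because the matching preserves order. We have now specified at most one call at each node. If the specified call at a leaf outputs pieces, then exactly one selected job is at that leaf, and we take its piece. The two calls of an option produce consecutive blocks with disjoint jobs and disjoint machines. By Lemma 2 and induction from the leaves, the pieces taken form an antichain.

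A job $j\in J_k$ belongs to this antichain unless one of three events occurs.

*Event 1. Job $j$ is not selected.* This is impossible if $\ell_k=0$. Otherwise, the number $X$ of jobs that a team considers is binomial with mean $\mu=m_k2^{-\ell_k}\ge b$. By symmetry among the jobs of $J_k$, the event has probability
$$\frac{\mathbb E\max\{X-b_k,0\}}\mu\le\frac{\mathbb E|X-\mu|+1}{\mu}\le\frac{\sqrt\mu+1}\mu\le2\eta.$$

*Event 2. Another job of the demand is at the leaf of $j$.* This has probability at most $m2^{-L}\le\eta$.

*Event 3. The product of the numbers of options along the path to $j$ exceeds $\bar w$.* Fix the leaf of $j$. For each group $l$, let $\tau_l$ count the nonleaf nodes on the path that have depth at least $\ell_l$ and have a job of $J_l\setminus\{j\}$ below them.

The number of options at a node is a product of one factor for each group. For group $l$, the factor is 1 at depths less than $\ell_l$, and is at most $(2b)^3$ at depth $\ell_l$. At greater depths it is $|U_l|+1$. This is at most $2b$ at the nodes counted by $\tau_l$. At the other nodes, it is 1 if $l\ne k$, and at most 2 if $l=k$. Therefore, the product along the path is at most
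$$2^L(2b)^{3K+\sum_l\tau_l}.$$
The variables $\tau_l$ are independent, because they depend on disjoint sets of jobs. For integers $t\ge0$, we have $\Pr[\tau_l>t]\le m_l2^{-\ell_l-t}\le2b\,2^{-t}$. Thus,
$$\mathbb E\,2^{\tau_l/2}\le1+2b\sum_{t\ge0}2^{(t+1)/2-t}\le11b.$$
By Markov's inequality, Event 3 has probability at most $\Pr[\sum_l\tau_l>x]\le(11b)^K2^{-x/2}=\eta$.

For $i\in G_k$, let $q_i$ be the probability that the antichain contains $(i,j)$. We have shown that $\sum_iq_i\ge1-4\eta$. Job $j$ lies below a given team with probability $2^{-\ell_k}$, and the start of the arc is uniform. Hence, $q_i\le2^{-\ell_k}/b_k$, and (4) gives $(1-\eta)q_i\le1/m_k$. Since $s_i\le2\bar s_k$,
$$\bar s_k-\sum_{i\in G_k}q_is_i\le\sum_{i\in G_k}\Big(\frac1{m_k}-(1-\eta)q_i\Big)s_i\le2\bar s_k\big[1-(1-\eta)(1-4\eta)\big]\le10\eta\bar s_k.\qquad\square$$

**Proof of Theorem 4.** Concatenate $D=\lceil2(m+2)\eta^{-2}\ln n\rceil$ independent outputs of TREE. Each job has at most $D\bar w$ pieces, which is within the stated bound. Given a demand, choose one of the $D$ blocks uniformly, and use the antichain of Lemma 4 in that block.

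Fix a demand and a job $j\in J_k$. For each block, consider the expected service of $j$ given the leaves of that block. These $D$ quantities are independent, lie in $[0,2\bar s_k]$, and have mean at least $(1-10\eta)\bar s_k$. By Hoeffding's inequality, their average is below $(1-11\eta)\bar s_k$ with probability at most $e^{-D\eta^2/2}\le n^{-m-2}$. There are at most $n^{m+1}$ choices of a demand and a job. Hence, the sequence serves all demands with probability at least $1-1/n$. □

The two theorems apply directly to unrelated machines of $K$ *types*. Here, the partition of the machines into types is fixed, and $v_{ij}$ depends on $i$ only through its type.

**Corollary 1** *For $R|pmtn|C_{\max}$ with $K$ machine types, every $\rho$-universal sequence has $\log(d+1)\ge\lfloor K/2\rfloor/(64\rho^2)$. For $0<\epsilon\le1$, some $(1+\epsilon)$-universal sequence has $d\le2^{O(K\log^2(2/\epsilon))}m^2\log n$.*

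**Proof.** For the lower bound, assume that $K\ge2$, and use the $\lfloor K/2\rfloor$ smallest types as groups. They contain at most $m/2\le n/2$ machines. Given a demand, let each $j\in J_k$ have $p_j=1$, speed 1 on $G_k$ and speed 0 elsewhere. Let the other jobs have $p_j=0$. Then $z^*=1$. Lemma 1 with $T=\rho$ gives $\mathbb E\,a_k=m_k/\rho$, so Theorem 3 applies with $\alpha=1/\rho$.

For the upper bound, apply Theorem 4 to all the types, with $s_i=1$ and $\delta=\epsilon/2$. Draw a random matching from an optimal schedule, as in Lemma 1. Let $J_k$ consist of the jobs matched to $G_k$, padded with unmatched jobs to size $m_k$. Then draw the antichain for this demand. Each job is on each type with at least $1-\delta$ times its probability in the matching. By Lemma 1, $z(\pi)\le z^*/(1-\delta)\le(1+\epsilon)z^*$. □

## 4 Uniform Machines

We now show that, at accuracy $\epsilon$, uniform machines behave in the worst case like about $\epsilon^{-1/2}\log m$ groups. The exponential bounds of Section 3 then become polynomial in $m$.

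Let $S_t=s_1+\dots+s_t$, and let $P_t$ be the sum of the $t$ largest values $p_j$. The optimal makespan is (Gonzalez and Sahni, 1978)
$$z^*=\max\{P_1/S_1,\ \dots,\ P_{m-1}/S_{m-1},\ P_n/S_m\}.\tag{5}$$

**Theorem 5** *For any fixed speeds and $0<\epsilon\le1$, there is a $(1+\epsilon)$-universal sequence for $Q|pmtn|C_{\max}$ with*
$$d\le(m/\epsilon)^{O(\log^2(2/\epsilon)/\sqrt\epsilon)}\log n.$$

**Proof.** Let $\delta=\epsilon/4$ and $\gamma=\sqrt\delta$. Discard the machines with $s_i<\delta s_1/m$. The remaining machines have total speed at least $(1-\delta)S_m$. Group them by the pair
$$\big(\lfloor\log_{1+\gamma}i\rfloor,\ \lfloor\log_{1+\gamma}(s_1/s_i)\rfloor\big).$$
Both coordinates are nondecreasing in $i$. Thus, the groups are intervals, and their number is $K=O(\epsilon^{-1/2}\log(m/\epsilon))$. Speeds within a group differ by a factor less than $1+\gamma\le2$.

Replace every speed by the mean of its group. Consider a group $\{a,\dots,a'\}$. The sum $S_{a'}$ does not change. For $a\le t<a'$, the sum $S_t$ decreases by at most
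$$(a'-a)(s_a-s_{a'})\le\gamma a\cdot\gamma s_a\le\delta S_t.$$
By (5), the optimal makespan $\bar z$ for the modified machines is at most $z^*/(1-\delta)$, for all data.

Apply Theorem 4 to these groups, with their true speeds. Draw a random matching from an optimal schedule for the modified machines. As in Corollary 1, pad it to a demand and draw the corresponding antichain. In the matching, the expected modified speed of job $j$ is $p_j/\bar z$. In the antichain, its expected true speed is therefore at least $(1-\delta)p_j/\bar z$. By Lemma 1,
$$z(\pi)\le\bar z/(1-\delta)\le z^*/(1-\delta)^2\le(1+\epsilon)z^*.$$
Substituting $K$ into Theorem 4 gives the bound on $d$. □

For fixed $\epsilon$, this randomized construction takes polynomial time. The next result shows that polynomial growth is unavoidable for every constant ratio, and that the exponent is nearly best possible.

**Theorem 6** *Consider $Q|pmtn|C_{\max}$.*

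*i. For every $\rho\ge1$, there are speeds for which every $\rho$-universal sequence has*
$$\log(d+1)\ge\frac1{256\rho^2}\left\lfloor\frac{\log m}{2\log(\lceil4\rho\rceil+1)}\right\rfloor.$$

*ii. If $1/m\le\epsilon\le1/64$, then there are speeds for which every $(1+\epsilon)$-universal sequence has $\log(d+1)\ge2^{-14}\epsilon^{-1/2}\log m$.*

*iii. For any distinct speeds, every 1-universal sequence has $\log(d+1)\ge\lfloor m/2\rfloor/64$.*

**Proof.** In each part, there are values $\sigma_1>\dots>\sigma_{K+1}$. The machines of $G_k$ have speed $\sigma_k$, and machines outside the groups have speed at most $\sigma_{K+1}$. Given a demand, let $p_j=\sigma_k$ for $j\in J_k$, and let $p_j=0$ for all other jobs. Then $z^*\le1$.

For part i, let $B=\lceil4\rho\rceil+1$ and $K=\lfloor\log m/(2\log B)\rfloor$. We may assume that $K\ge1$. Set $\sigma_k=B^{1-k}$ and $m_k=B^{2(k-1)}$. Then $\sum_km_k\le B^{2K}/2\le m/2$.

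The jobs of $J_k$ require $B^{k-1}$ units of work. In time $\rho$, the faster groups perform at most $\rho B^{k-1}/(B-1)\le B^{k-1}/4$ units. The jobs of $J_k$ receive at most $\rho m_k\sigma_{k+1}\le B^{k-1}/4$ units from slower machines. Thus, $G_k$ performs at least half of their work, which takes a total time of at least $m_k/2$. Theorem 3 applies with $\alpha=1/(2\rho)$.

For parts ii and iii, we need a finer estimate. Consider a schedule that follows $\pi$ and has makespan at most $T=1+\epsilon$, and take its random antichain. Let $y(k,l)$ be the expected number of jobs of $J_1\cup\dots\cup J_k$ on machines of $G_1\cup\dots\cup G_l$. With $N_k=m_1+\dots+m_k$, we have
$$y(k,l)\le N_{\min\{k,l\}}.\tag{6}$$
Let $V_k=\sum_{l\le k}m_l\sigma_l$ be the work required by $J_1\cup\dots\cup J_k$. These jobs receive work at average rate $V_k/T$. Hence,
$$(1-\epsilon)V_k\le\sigma_{K+1}N_k+\sum_{l=1}^K(\sigma_l-\sigma_{l+1})\,y(k,l).$$
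If (6) held with equality for every $l$, then the right side would equal $V_k$. Considering only the shortfall in the term $l=k$, we obtain
$$\Delta_k:=N_k-y(k,k)\le\frac{\epsilon V_k}{\sigma_k-\sigma_{k+1}}.\tag{7}$$
Let $\Delta_0=0$. By (6),
$$\mathbb E\,a_k=y(k,k)-y(k-1,k)-y(k,k-1)+y(k-1,k-1)\ge m_k-\Delta_k-\Delta_{k-1}.\tag{8}$$

For part ii, let $q=\lfloor1/(8\sqrt\epsilon)\rfloor$, $r=\lfloor\log_4(m/q)\rfloor$ and $K=qr$. Set
$$\sigma_k=2^{-(k-1)/q},\qquad m_k=4^{\lfloor(k-1)/q\rfloor}.$$
Then $\sum_km_k\le q4^r/3\le m/3$, and $m_k\le\sigma_k^{-2}\le4m_k$. Since $1-2^{-1/q}\ge1/(2q)$, we have
$$V_k\le\sum_{l\le k}1/\sigma_l\le2q/\sigma_k,\qquad\sigma_k-\sigma_{k+1}\ge\sigma_k/(2q).$$
By (7), $\Delta_k\le16\epsilon q^2m_k\le m_k/4$. Since the sizes $m_k$ are nondecreasing, (8) shows that Theorem 3 applies with $\alpha=1/2$. It gives $\log(d+1)\ge qr/256$. Now $q\ge1/(16\sqrt\epsilon)$. Also, $m\ge1/\epsilon\ge64q^2$, so $m/q\ge8\sqrt m$ and $r\ge(\log m)/4$. This proves part ii.

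For part iii, use the $\lfloor m/2\rfloor$ fastest machines as singleton groups, and let $\sigma_{K+1}$ be the next speed. With $\epsilon=0$, (7) and (8) show that Theorem 3 applies with $\alpha=1$. □

Part iii contrasts with Theorem 1. For equal speeds, at most $m$ pieces per job give exact optimality for all data. For distinct speeds, however close, exponentially many are needed.

## 5 Unrelated Machines and Open Shops

In these environments, every machine can act as a separate group. We first determine the trade-off between length and ratio. Then we show that the difficulty persists when the data vary over a bounded range.

### 5.1 Arbitrary Changes

The construction combines random coloring (Alon *et al.*, 1995) with recursive halving (Gurevich and Shelah, 1987). Suppose that every machine and every job has one of $c$ colors, where $c$ is a power of 2. The following procedure takes a set $E$ of machine colors and an equally large set $F$ of job colors. Initially, both sets contain all $c$ colors.

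**Procedure HALVE**$(E,F)$

1. If $|E|=1$, then output one piece $(i,j)$ for every machine $i$ with color in $E$ and every job $j$ with color in $F$, and return.
2. Fix a subset $E'\subset E$ of size $|E|/2$.
3. For each $F'\subset F$ of size $|F|/2$, call HALVE$(E',F')$ and then HALVE$(E\setminus E',F\setminus F')$.

**Lemma 5** *HALVE outputs at most $4^cm$ pieces of each job. If the machines of a matching have distinct colors, and its jobs have distinct colors, then some antichain contains the matching.*

**Proof.** A job color reaches Step 1 at most $2^c2^{c/2}\cdots\le4^c$ times, which gives the count. Extend the color pairs of the matching to a bijection from machine colors to job colors. At each level, choose $F'$ to be the image of $E'$. Each resulting execution of Step 1 outputs at most one pair of the matching, and every pair occurs. By Lemma 2, these pieces form an antichain. □

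**Theorem 7** *Let $\rho\ge1$. For both $R|pmtn|C_{\max}$ and $O|pmtn|C_{\max}$, every $\rho$-universal sequence has*
$$\log(d+1)\ge\lfloor m/2\rfloor/(64\rho^2),$$
*and some $\rho$-universal sequence has $d\le2^{O(m/\rho^2)}\,O(m^3\log n)$.*

**Proof.** For unrelated machines, the lower bound is Corollary 1 with $K=m$. For the open shop, take $\lfloor m/2\rfloor$ singleton groups. Given a demand, let $p_{ij}=1$ if $i\in G_k$ and $j\in J_k$ for some $k$, and let $p_{ij}=0$ otherwise. Then $z^*=1$, and Theorem 3 applies with $\alpha=1/\rho$.

For the upper bound, call a matching *full* if it covers all machines. There are at most $n^m$ full matchings, and every matching extends to one. By Lemma 1, it suffices that for every full matching, some random antichain contains each of its pairs with probability at least $1/\rho$.

*Case 1. $\rho<4$.* Let $c$ be the power of 2 in $[m,2m)$. Give the machines distinct colors, color the jobs independently and uniformly, and apply HALVE. The jobs of a given full matching have distinct colors with probability at least $m!/m^m\ge e^{-m}$. Concatenate $\lceil e^m(m+1)\ln n\rceil$ independent outputs. With probability at least $1-1/n$, every full matching is contained in an antichain. The sequence is then 1-universal, and $d\le2^{O(m)}\log n$.

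*Case 2. $\rho\ge4$.* We may assume that $\rho\le4m$, since the sequence for $4m$ meets the bound for all larger ratios. Let $g=\lfloor\rho/4\rfloor$, and let $c\ge1$ be the least power of 2 that is at least $4m/g^2$. Every machine and every job chooses, independently and uniformly, one of $g$ buckets and one of $c$ colors. Apply HALVE within each bucket.

Fix a full matching. A pair *lies in* a bucket if its machine and its job both choose that bucket. Call a pair *good* if it lies in a bucket, and no other pair of the matching lies in that bucket with the same machine color or the same job color. By Lemmas 2 and 5, some antichain contains all good pairs. Each pair is good with probability at least
$$\frac1g\Big(1-\frac m{g^2}\cdot\frac2c\Big)\ge\frac1{2g}.$$

Concatenate $D=\lceil16g(m+2)\ln n\rceil$ independent outputs. By the Chernoff bound, a given pair of a given full matching is good in fewer than $D/(4g)$ blocks with probability at most $e^{-D/(16g)}\le n^{-m-2}$. With probability at least $1-1/n$, this happens for no pair of any full matching. The antichain of a uniformly random block then contains each pair with probability at least $1/(4g)\ge1/\rho$. Finally, $d\le4^cmD$, where $\rho/8\le g\le m$ and $c\le\max\{1,8m/g^2\}$. □

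Suppose that $n$ is bounded by a polynomial in $m$. Theorem 7 shows that every sequence of polynomial length has ratio $\Omega(\sqrt{m/\log m})$, and that some sequence of polynomial length attains this order.

### 5.2 Bounded Changes

The lower bound in Theorem 7 uses data with many zeros. The next result uses only perturbations of the instance in which all data equal 1.

**Theorem 8** *Let $n=m$.*

*i. Let $\delta>0$. Suppose that $\pi$ is optimal for every instance of $R|pmtn|C_{\max}$ with all $p_j=1$ and all $v_{ij}\in\{1,1+\delta\}$. Then $\log(d+1)\ge\lfloor m/2\rfloor/64$.*

*ii. Let $\lambda$ be an integer with $2\le\lambda\le m/2$. Suppose that $z(\pi)\le\rho z^*$ for every instance of $O|pmtn|C_{\max}$ with all $p_{ij}\in\{1,\lambda\}$. Then $\log(d+1)\ge\lambda/(2304\rho^2)$.*

**Proof.** For part i, take $\lfloor m/2\rfloor$ singleton groups, and extend a given demand to a perfect matching. Let $v_{ij}=1+\delta$ on this matching, and let $v_{ij}=1$ elsewhere. Then $z^*=1/(1+\delta)$. This is attained only if every job is on its matched machine throughout the schedule. Theorem 3 applies with $\alpha=1$.

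For part ii, take $K=\lambda$ groups, each with $u=\lfloor m/(2\lambda)\rfloor$ machines. Then $m/4\le\lambda u\le m/2$. Given a demand, let $p_{ij}=\lambda$ if $i\in G_k$ and $j\in J_k$ for some $k$, and let $p_{ij}=1$ otherwise. The optimal makespan of a preemptive open shop is the largest total requirement of a job or a machine (Gonzalez and Sahni, 1976). Hence, $z^*\le m+\lambda u\le3m/2$. Lemma 1 with $T=3\rho m/2$ gives $\mathbb E\,a_k=\lambda u^2/T\ge u/(6\rho)$. Theorem 3 applies with $\alpha=1/(6\rho)$. □

Part i limits what can be achieved by selecting a robust optimal solution. For this instance with unrelated machines, every optimal sequence that is shorter than the exponential bound has stability radius zero.

## 6 Concluding Remarks

This paper determines, up to the factors shown in Table 1, how long a preemptive sequence must be if it is to remain near optimal for all data. For a constant ratio, the dominant cost is exponential in the number of groups of machines that the data can force the schedule to distinguish. Identical machines form one group, uniform machines form $\Theta(\log m)$ groups in the worst case, and unrelated machines and open shops form $m$.

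The constructions extend to other objectives, provided that release dates, precedence constraints and completion times refer only to pieces of positive length. Take any feasible schedule, and cut it at its release dates and completion times into at most $2n$ intervals. The work in an interval $[t,t']$ is a makespan instance with optimal value at most $t'-t$. One copy of a $\rho$-universal sequence can perform this work during $[\rho t,\rho t']$. Thus, $2n$ consecutive copies reproduce every schedule with each completion time multiplied by at most $\rho$, while respecting release dates and precedence constraints. In particular, they give ratio $\rho$ for total weighted completion time, for all weights at once.

Several questions remain. Our constants are large, and we have not determined the correct dependence on $\epsilon$ for identical machines. For uniform machines, the upper and lower exponents differ by a factor $O(\log^2(1/\epsilon))$, and we do not treat changes in the speeds. Except for Theorem 1, the constructions are randomized, and explicit sequences of similar length would be useful.
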